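# Group Composition Without Reflections: A Doubly Logarithmic Shortcut and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

How deep must a sequence model be to compose group elements when its recurrence cannot represent the group? We answer this question for linear recurrent networks whose transitions shrink every vector that they move. The class contains DeltaNet, Gated DeltaNet, Kimi Delta Attention, Mamba and linear attention. For every finite group $G$, we construct a DeltaNet with nonnegative eigenvalues, positional inputs and state dimension $4|G|^2$ that composes $k$ elements exactly in $\lceil\log_2\log_2 k\rceil+1$ layers. This is exponentially shallower than composition along a binary tree. The network turns its state through long sequences of projections, and each layer squares the length it can handle. We then prove that for every non-solvable group this depth is optimal up to an additive constant, among networks of bounded width, state norm and Lipschitz constant. The leading term is unchanged at polylogarithmic width and logarithmic precision. The lower bound needs no complexity conjecture and holds on random inputs: below the threshold, a network captures essentially none of the irreducible representations with non-solvable image.

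## 1. Introduction

A network that follows a shuffled deck or a rotating body must evaluate the map

$$(g_1,\dots,g_k)\in G^k\;\longmapsto\; g_1\cdots g_k\in G .$$

Marchetti et al. (2026) use this *sequential group composition* task to ask how architecture determines efficiency. They identify three efficient strategies. A recurrence that can apply the representations of $G$ composes one element at a time. A deep network composes along a binary tree, in $\log k$ layers. For solvable groups, counting gives shortcuts of constant depth (Liu et al., 2023). They leave open the explicit characterization of shortcuts.

Many recurrent layers now used in language models cannot follow the first strategy. Their transitions are symmetric with eigenvalues in $[0,1]$, so no product of them is a nontrivial orthogonal matrix. The known remedy is to admit the eigenvalue $-1$, and with it reflections (Grazzi et al., 2025). Without reflections, the tree appears to be the only option for a non-solvable group.

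We show that there is a fourth strategy, and that it is optimal for this class. A sequence of $M$ projections can apply a group element while losing only $O(1/M)$ of the norm. A layer that is handed the products of blocks of length $M$ can therefore compose about $M$ of them, and so covers length $M^2$.

**Our contributions.** All logarithms are to base two.

1. **A doubly logarithmic shortcut (Section 4).** With $L$ delta-rule layers of constant width and nonnegative eigenvalues, a network composes $|G|\,2^{2^{L-1}}$ elements of any finite group exactly. Every finite semiautomaton can be simulated in $O(\log\log k)$ layers.
2. **A matching unconditional lower bound (Section 5).** A shallower network cannot reduce the loss appreciably below the Fourier power of the non-solvable irreps. The position-wise maps may be of any size and may depend arbitrarily on position.
3. **The value of width and of negative eigenvalues (Section 5).** With state dimension $W$ and eigenvalues at distance about $\gamma$ from $-1$, the optimal depth is
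$$\log\frac{\log k}{\log (W/\gamma)}\pm O(1),$$
when norms and Lipschitz constants are polynomial in $W/\gamma$.

## 2. Related Work

**Shortcuts and their limits.** Constant-depth transformers and diagonal state-space models cannot compose non-solvable groups unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Liu et al., 2023; Merrill et al., 2024). Unconditional characterizations are known for a fixed model that must work at all lengths. Shakerinava et al. (2026) treat diagonal layers at finite precision, and Rochau (2027) treats bounded continuous stacks with prescribed block sizes. Zubić et al. (2026) prove communication lower bounds for composing functions on a large domain. We determine how depth must grow with length for a fixed group, with dense transitions.

**The role of eigenvalues.** Sarrof et al. (2024) and Grazzi et al. (2025) show that nonnegative eigenvalues rule out parity, for a fixed finite-precision model without positional inputs. Petty et al. (2026) show that Gated DeltaNet with such eigenvalues tracks all aperiodic monoids, and leave its power at logarithmic precision open. Our model has positional inputs and exact recurrences. To our knowledge, neither a sublogarithmic construction for non-solvable groups at constant width nor a depth lower bound was known for it.

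**Ideas that we borrow.** Dragging a vector with frequent projections is the Zeno effect of von Neumann (1932) and Aharonov and Vardi (1980). It also appears in continual learning (Evron et al., 2022). Peng et al. (2025) and Siems et al. (2025) spread one transition over a delayed block of tokens. A tree whose blocks square in size underlies Valiant's (1975) parallel maximum algorithm. Our lower bound follows the general plan of random restrictions (Furst et al., 1984) and uses the mixing estimate of Gowers (2008).

## 3. The Task and the Networks

### 3.1. Brief Primer on Groups

Let $G$ be a group of order $n$, with regular representation $\lambda(g)e_h=e_{gh}$. Following Marchetti et al. (2026), we fix $x\in\mathbb R^{n}$, encode $g$ as $x_g=\lambda(g)^\top x$, and measure the loss

$$\mathcal L(f)=\tfrac12\,\mathbb E_{\mathbf g\in G^k}\|x_{g_1\cdots g_k}-f(\mathbf g)\|^2 .$$

We normalize $\|x\|\le1$. For an irreducible unitary representation (irrep) $\rho$ of dimension $n_\rho$, put $\widehat x[\rho]=\sum_g\rho(g)^\dagger x[g]$ and $\|A\|_\rho^2=n_\rho\|A\|_F^2$. Plancherel's theorem reads $\|x\|^2=\frac1n\sum_\rho\|\widehat x[\rho]\|_\rho^2$.

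Let $N$ be the last term of the derived series of $G$. It is normal, it equals its own commutator subgroup, and it is trivial exactly when $G$ is solvable. An irrep is nontrivial on $N$ exactly when its image is non-solvable. Define

$$\mathcal L_*=\frac1{2n}\sum_{\rho(G)\text{ non-solvable}}\|\widehat x[\rho]\|_\rho^2 .$$

The average of $\rho$ over $N$ is $0$ for these irreps and $I$ for the others. Hence, for every $g\in G$,

$$\min_y\ \tfrac12\,\mathbb E_{z\in N}\|x_{zg}-y\|^2=\mathcal L_* .\tag{1}$$

So $\mathcal L_*$ is the best loss of a predictor that knows the product only modulo $N$.

### 3.2. Dissipative Networks

**Definition 3.1.** For $0<\gamma\le1$, a real square matrix $A$ is *$\gamma$-dissipative* if

$$\gamma\|Av-v\|^2\le\|v\|^2-\|Av\|^2\quad\text{for all }v .$$

These are the linear averaged operators of convex analysis (Bauschke and Combettes, 2011). A symmetric matrix qualifies exactly when its spectrum lies in $[-\frac{1-\gamma}{1+\gamma},1]$.

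**Lemma 3.2.** *A $\gamma$-dissipative matrix is a contraction, and its transpose is $\gamma$-dissipative. A product of $M$ such matrices is $(\gamma/M)$-dissipative.*

*Proof.* Contraction is immediate. Expanding squares shows that the definition is equivalent to $\|(1+\gamma)A-\gamma I\|_{\rm op}\le1$, which is invariant under transposition. If $v_j=A_jv_{j-1}$, then

$$\gamma\|v_M-v_0\|^2\le M\gamma\sum_j\|v_j-v_{j-1}\|^2\le M(\|v_0\|^2-\|v_M\|^2).\qquad\square$$

**Definition 3.3.** An *$(L,W,\Lambda,\gamma)$-network* embeds its inputs as tokens $y^0_t=\psi^0_t(g_t)$. For $i=1,\dots,L$ it computes

$$h^i_t=A^i_t(y^{i-1}_t)\,h^i_{t-1}+b^i_t(y^{i-1}_t),\qquad y^i_t=\psi^i_t(y^{i-1}_t,h^i_t),$$

with $h^i_t\in\mathbb R^W$ and $h^i_0=0$. It outputs $f(\mathbf g)=y^L_k\in\mathbb R^n$. We take $\Lambda\ge2$ and require, on the values that occur:

- every transition $A^i_t$ is $\gamma$-dissipative;
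- $\|b^i_t\|\le\Lambda$ and $\|h^i_t\|\le\Lambda$;
- $A^i_t$, $b^i_t$ and $\psi^i_t$ are $\Lambda$-Lipschitz for $i\ge1$.

Here matrices carry the operator norm, and pairs carry the sum of their norms.

Depth counts recurrent layers. The token dimension and the size of the position-wise maps are unrestricted. Logarithmic precision corresponds to $\Lambda=k^{O(1)}$, and in that regime a bound on the states follows from the bound on $b^i_t$.

The main example is the *delta rule* (Schlag et al., 2021). Each head updates a matrix and reads it with a query:

$$S_t=(I-\beta_t\mathbf k_t\mathbf k_t^\top)S_{t-1}+\beta_t\mathbf k_t\mathbf v_t^\top,\qquad \mathbf o_t=S_t^\top\mathbf q_t,\qquad\|\mathbf k_t\|=1 .$$

The state $h_t$ lists the entries of all heads. The rule is $\gamma$-dissipative for $0\le\beta_t\le 2/(1+\gamma)$, so the usual range $[0,1]$ has $\gamma=1$. The transitions of Gated DeltaNet (Yang et al., 2025), Mamba (Gu and Dao, 2024) and linear attention also have $\gamma=1$. Those of Kimi Delta Attention (Kimi Team, 2025) are products of two such matrices and have $\gamma=\frac12$.

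## 4. Benefits of Depth: Squaring the Length

### 4.1. Projections Can Rotate

Let $E,E':\mathbb R^n\to\mathbb R^{2n}$ be the inclusions of the two halves. Given an orthogonal $n\times n$ matrix $R$ and an integer $s\ge2$, set $\theta_j=\frac{j\pi}{2s}$, $\mu=\cos\frac\pi{2s}$, and

$$V_j=\cos\theta_j\,E+\sin\theta_j\,E'R,\qquad U_j=-\sin\theta_j\,E+\cos\theta_j\,E'R .$$

*Sweep $j$* consists of $n$ delta-rule steps with $\beta=1$ and $\mathbf v=0$, whose keys are the columns of $U_j$.

**Lemma 4.1.** *Sweeps $1,\dots,s$ take the state $EX$ to $\mu^sE'RX$. Throughout sweep $j$ we have $V_j^\top S_t=\mu^jX$. Moreover, $\mu^{s^2}\ge\frac14$.*

*Proof.* The matrix $[V_j\ U_j]$ is orthogonal. So sweep $j$ multiplies the state by $V_jV_j^\top$, and none of its steps changes $V_j^\top S_t$. Since $V_0=E$ and $V_j^\top V_{j-1}=\mu I$, the state after sweep $j$ is $\mu^jV_jX$. Finally, $\theta^{-2}\ln\cos\theta$ decreases on $(0,\frac\pi2)$, so $\mu^{s^2}$ is smallest at $s=2$, where it equals $\frac14$. $\square$

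The loss of norm is a known scalar and can be undone exactly. It remains bounded over $s$ consecutive uses of the lemma.

### 4.2. Each Layer Squares the Length

Cut the positions into blocks of length $M$. Let $\mathrm{cur}_t$ be the product of the current block up to position $t$. Let $\mathrm{prev}_t$ be the product of the preceding block, or $1$ if there is none. Tokens *summarize at scale $M$* if token $t$ consists of the one-hot codes of these two elements.

**Lemma 4.2.** *If the tokens summarize at scale $ns$, with $s\ge2$, then one delta-rule layer with two $2n\times n$ heads and $\beta_t\in\{0,1\}$ produces tokens that summarize at scale $ns^2$.*

*Proof.* Group the blocks into superblocks of $s$ blocks, and assign these to the two heads alternately. Fix a superblock with block products $w_1,\dots,w_s$. Number the blocks from its start, so that blocks $s+1,\dots,2s$ form the next superblock. Its head acts as follows.

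- **Block 1.** It overwrites its state with $E$, one row per step. This takes $2n\le ns$ steps.
- **Blocks $i=2,\dots,s+1$.** It applies Lemma 4.1 with $R=\lambda(\mathrm{prev}_t)^\top=\lambda(w_{i-1})^\top$, exchanging the roles of $E$ and $E'$ after each block. By induction, block $i$ starts with $X=\mu^{s(i-2)}\lambda(r_t)^\top$, where $r_t=w_1\cdots w_{i-2}$. During sweep $j$, the query $V_je_1$ returns $\mu^{s(i-2)+j}e_{r_t}$.
- **Blocks $s+2,\dots,2s$.** It sets $\beta=0$. Querying $e_1$ in the occupied half returns $\mu^{s^2}e_{w_1\cdots w_s}$.

Each scalar factor depends only on $t$ and is at least $\frac14$, so we divide it out. The new value of $\mathrm{cur}$ is $\mathrm{cur}_t$ in block 1, and $r_t\,\mathrm{prev}_t\,\mathrm{cur}_t$ in blocks $2,\dots,s$. The new value of $\mathrm{prev}$ is $r_t\,\mathrm{prev}_t$ in block $s+1$, and the stored product in blocks $s+2,\dots,2s$. In the first superblock it is $1$. $\square$

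**Theorem 4.3.** *For every group $G$ of order $n$ and every $L\ge1$, there is a network of $L$ delta-rule layers, with $\beta_t\in\{0,1\}$, $W=4n^2$ and $\Lambda=\max\{6,\sqrt W\}$, that outputs $x_{g_1\cdots g_t}$ exactly at every position $t\le n\,2^{2^{L-1}}$.*

*Proof.* Embed the inputs as one-hot vectors. The first layer has $4n$ heads of size $1\times n$, and head $j$ stores $e_{g_t}$ when $t\equiv j \pmod{4n}$. The last $4n$ inputs determine a summary at scale $2n$. Applying Lemma 4.2 a further $L-1$ times reaches scale $n\,2^{2^{L-1}}$. The last layer outputs $x_{\mathrm{cur}_t}$.

States and writes have norm at most $\sqrt W$. Distinct input tokens of a layer are at least $\sqrt2$ apart, while its outputs, transitions and writes differ by at most $2$. If equal tokens give different outputs, then the states differ by at least $\sqrt2/4$. This gives the stated $\Lambda$. $\square$

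For example, six layers handle more than $4\cdot10^9$ elements of any finite group. The position-wise maps are small. Keys and queries are affine in the token, and after the first layer each readout needs at most two binary compositions. These are the operation that a quadratic two-layer MLP performs in Marchetti et al. (2026). Position enters only through coefficients bounded by $4$.

### 4.3. Width, Negative Eigenvalues and Semiautomata

The following extensions are proved in Appendix B. Part (c) is the known counting shortcut, which we include for comparison with the lower bound.

**Proposition 4.4.**

*(a) If $\Lambda\ge W\ge4n^2$ and $k\ge W/\gamma$, then exact composition is possible at depth $\log\frac{\log k}{\log(W/\gamma)}+O_G(1)$.*

*(b) Every finite semiautomaton can be simulated for $k$ steps by $O(\log\log k)$ delta-rule layers of constant width, with $\beta_t\in\{0,1\}$.*

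*(c) If $W\ge n$ and $\Lambda\ge k$, then loss $\mathcal L_*$ is attained at depth $O_G(1)$.*

## 5. Limits of Depth: Squaring Is Optimal

**Theorem 5.1.** *For every non-solvable group $G$ there is a constant $C$ with the following property. Let $f$ be an $(L,W,\Lambda,\gamma)$-network, and put*

$$\omega=\log\max\{2,\,W,\,1/\gamma,\,\log\Lambda\},\qquad\kappa=\log\Big(2+\frac{\log\Lambda}{\omega}\Big).$$

*If $\log k\ge C\,2^L\kappa\,\omega$, then*

$$\mathcal L(f)\ge\mathcal L_*-\frac2\Lambda .$$

*Under the same condition, if the output is read as a vector of scores, then the correct product wins by a margin above $1/\Lambda$ with probability at most $1/|N|+1/\Lambda$.*

Since $\Lambda$ is only an upper bound, it may be enlarged to sharpen the conclusion. By Proposition 4.4(c), the value $\mathcal L_*$ cannot be improved. At logarithmic precision and polylogarithmic width, the best loss thus reaches $\mathcal L_*$ after a constant number of layers. It stays essentially there until depth about $\log\log k$, where it falls to zero.

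**Corollary 5.2.** *Fix $G$, an encoding with $\mathcal L_*>0$, and $a\ge1$. Let $\Lambda\ge W\ge4n^2$, and let $L_{\min}$ be the least depth that attains loss at most $\mathcal L_*/2$.*

*(i) If $\Lambda\le(W/\gamma)^a$ and $k\ge W/\gamma$, then*

$$L_{\min}=\log\frac{\log k}{\log(W/\gamma)}\pm O(1).$$

*(ii) If $\Lambda\le k^a$ and $W/\gamma\le(\log k)^a$, then $L_{\min}=(1+o(1))\log\log k$.*

*(iii) If $\Lambda\le k^a$, then a fixed depth $L$ requires $W/\gamma\ge k^{\Omega(1/(L2^L))}$ for large $k$.*

*The same statements hold for exact composition.*

*Proof.* The upper bounds are Theorem 4.3 and Proposition 4.4(a). For the lower bounds, raise $\Lambda$ to at least $5/\mathcal L_*$. Theorem 5.1 then forces $\log k<C2^L\kappa\omega$. In case (i), $\kappa=O(1)$ and $\omega=O(\log(W/\gamma))$. In case (ii), both are $O(\log\log k)$. In case (iii), the ratio $u=(\log k)/\omega$ satisfies $u<C2^L\log(2+au)$, so $u=O(L2^L)$. $\square$

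In particular, in regime (i), negative eigenvalues at a fixed distance from $-1$ save only a bounded number of layers.

**Remark 5.3.** One should not expect to derive the lower bound by placing these networks in $\mathsf{TC}^0$. If only the last input of each block can differ from $1$, then one storage layer and Lemma 4.2 compose about $\sqrt{k/n}$ elements. For non-solvable $G$ this padded problem is already $\mathsf{NC}^1$-complete (Barrington, 1989).

**Outline of the proof.** We construct families of words that realize every product in $N$, but on which the first $\ell$ layers act almost identically. Such a family, of length $M$, serves as a single letter for layer $\ell+1$.

That layer has a bounded amount of norm to lose. Among roughly $M$ such letters, one must therefore act almost as the identity, whatever its value. This step squares the length.

The dependence that remains is small, hence additive to first order. An additive statistic reveals almost nothing about a product in $N$, so we can hold it fixed. Doing so squares the error at a small cost in length. Appendix A gives the details.

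## 6. Discussion

Dissipative recurrences compose non-solvable groups by a mechanism distinct from sequential composition, the binary tree and counting. They use time to make up for the reflections they lack. Each layer can square the length handled by the layer below, and this growth rate is optimal.

**Limitations.** Our results concern expressivity, and we do not show that training finds the construction. The construction uses positional inputs. The lower bound treats the recurrence as exactly linear, so it does not cover rounding or normalization used as a nonlinearity inside the recurrence. It also does not cover softmax attention. When $\Lambda=k^{O(1)}$ and the width is polylogarithmic, the two bounds differ by $O(\log\log\log k)$ layers.

**From finite groups to rotations.** Lemma 4.1 holds for every orthogonal matrix. If the head is read with all columns of $V_j$, the same schedule multiplies arbitrary orthogonal matrices exactly. It can therefore be run on one real representation at a time, or on rotations of space.

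**From constructions to dynamics.** The mechanism has a visible signature: keys that turn slowly with position, at periods that square from layer to layer. Whether trained models develop this pattern is open.

## A. Proof of the Lower Bound (Theorem 5.1)

### A.1. Reduction to $N$

Draw $\mathbf u\in G^k$ uniformly, with prefix products $\bar u_t$ and $\bar u_0=1$. For $\mathbf z\in N^k$, set $g_t=\bar u_{t-1}^{-1}z_t\bar u_t$. Then

$$g_1\cdots g_k=z_1\cdots z_k\,\bar u_k .$$

Given $\mathbf u$, a uniform $\mathbf z$ makes the $g_t$ independent and uniform on the cosets $Nu_t$. So $\mathbf g$ is uniform on $G^k$. We fix $\mathbf u$ and absorb the substitution into the embeddings. From now on the network reads words over $N$.

A *code* is a map $w:N\to N^m$ such that the letters of $w(z)$ multiply to $z$. A random map $w:N\to N^m$ is *fair* if $w(z)$ is uniform on $N^m$ when $z$ is uniform and independent of $w$.

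### A.2. Freezing a Sum

**Lemma A.1.** *Let $\varepsilon=2^{-p}$, with $m,W,|N|\le1/\varepsilon$ and $m\ge16W^2p$. Let $\varphi_1,\dots,\varphi_m:N\to\mathbb R^D$ take values of norm at most $1/\varepsilon$, where $D\le W^2$. There is a fair random map that, with probability at least $1-\varepsilon$, is a code on whose image $\sum_j\varphi_j(z_j)$ has diameter at most $\varepsilon$.*

*Proof.* Round $\varepsilon^{-3}\varphi_j$ to the nearest integer vector $\tilde\varphi_j$. For a uniform word, put $Y=\sum_j\tilde\varphi_j(z_j)$ and $Z=z_1\cdots z_m$. Words with equal $Y$ have sums within $mW\varepsilon^3\le\varepsilon$ of each other. Each coordinate of $Y$ takes at most $5\varepsilon^{-5}\le\varepsilon^{-6}$ values, so $Y$ takes at most $2^{6W^2p}$ values.

Let $\rho$ be a nontrivial irrep of $N$. Since $N$ equals its commutator subgroup, $n_\rho\ge2$. For $\xi\in[0,1]^D$, put

$$\Phi_j(\xi)=\mathbb E_z\,e^{2\pi\mathrm i\langle\xi,\tilde\varphi_j(z)\rangle}\rho(z).$$

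Plancherel's theorem gives $n_\rho\|\Phi_j(\xi)\|_F^2\le1$. Therefore

$$\mathbb E[\mathbf 1_{Y=y}\,\rho(Z)]=\int e^{-2\pi\mathrm i\langle\xi,y\rangle}\,\Phi_1(\xi)\cdots\Phi_m(\xi)\,d\xi$$

has operator norm at most $2^{-m/2}$. Fourier inversion and $\sum_\rho n_\rho^2=|N|$ give

$$\big|\Pr(Y=y,Z=z)-\Pr(Y=y)/|N|\big|\le2^{-m/2}.$$

Select the value $y$ with probability $|N|\min_z\Pr(Y=y,Z=z)$. Then, for each $z$, draw $w(z)$ uniformly among the words with $Y=y$ and $Z=z$. For uniform $z$, this gives every word probability at most $|N|^{-m}$. The probability left over is at most $|N|\,2^{6W^2p-m/2}\le\varepsilon$. We spend it on constant maps, chosen to make the distribution exactly uniform. $\square$

### A.3. Freezing One Layer

A *step* is a map $h\mapsto Ah+b$ on $\mathbb R^W$, with $A$ $\gamma$-dissipative and $\|b\|\le\Lambda$. We measure affine maps by $|T|=\|A\|_{\rm op}+\|b\|$. The *linear diameter* of a set of affine maps is the diameter of the set of their linear parts.

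Consider a composition of at most $M'$ affine contractions whose translations have total norm at most $M'\Lambda$. Put $B=2M'\Lambda$. Changing one factor by $d$ changes the composition by at most $(1+M'\Lambda)d$. So, as long as the bound on translations is preserved,

$$\text{changing every factor by at most }d\text{ changes the composition by at most }B^2d/2.\tag{2}$$

A *program* is a function on $N^m$ of the form

$$P(\mathbf z)=F_m\,T_m(z_m)\,F_{m-1}\cdots F_1\,T_1(z_1)\,F_0 .$$

Each $T_j(z)$ is a composition of $M$ steps, each $F_j$ is a fixed composition of steps, and there are $M'$ steps in all. We write $A_j(z)$ for the linear part of $T_j(z)$.

**Lemma A.2.** *Let $\varepsilon=2^{-p}$, with $B,W,|N|\le1/\varepsilon$. In each case below there is a fair random map that, with probability at least $1-\varepsilon$, is a code on whose image $P$ has the stated diameter.*

*(a) If $m\ge8|N|\big(\frac{WM}{\gamma\delta^2}+p\big)$, the linear diameter is at most $\delta$.*

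*(b) If $m\ge16W^2p$ and each $T_j$ has linear diameter at most $\delta\le1/m$, the linear diameter is at most $2m^2\delta^2+\varepsilon$.*

*(c) If $m\ge16W^2p$ and each $T_j$ has linear diameter at most $\delta$, the full diameter is at most $B^2\delta+\varepsilon$.*

*Proof.* (a) Draw $\mathbf z$ uniformly. Let $Q_j$ be the linear part of all factors to the left of $T_j$. It depends only on $z_{j+1},\dots,z_m$. Put

$$D_j(z)=\|Q_j\|_F^2-\|Q_jA_j(z)\|_F^2\ge0,\qquad\tau=\frac{\gamma\delta^2}{4M}.$$

All factors are contractions, so $\sum_jD_j(z_j)\le W$. Call $j$ *quiet* if $D_j(z)\le\tau$ for all $z$. For a quiet $j$, Lemma 3.2 applied to the rows of $Q_j$ gives

$$\|Q_jA_j(z)-Q_j\|_F^2\le\frac M\gamma\,\tau=\frac{\delta^2}4\quad\text{for all }z .$$

Let $j$ be the largest quiet index. Output the code that keeps the other letters and adjusts letter $j$ to obtain the required product. On this code, $P$ has linear diameter at most $\delta$. If no index is quiet, output the constant map with value $\mathbf z$. The event that $j$ is selected depends only on later letters, so the map is fair.

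It remains to bound the probability that no index is quiet. For each $j$, choose a maximizer of $D_j$ as a function of the later letters. The number of indices at which $z_j$ equals this maximizer is binomial, with mean $m/|N|\ge2W/\tau$. If no index is quiet, this number is at most $W/\tau$. By Chernoff's bound, that has probability at most $e^{-m/(8|N|)}\le\varepsilon$.

(b) Write $A_j(z)=A_j(1)+E_j(z)$, with $\|E_j(z)\|_{\rm op}\le\delta$, and expand the linear part of $P$. The terms of order at least two have total norm at most

$$(1+\delta)^m-1-m\delta\le m^2\delta^2 .$$

The first-order terms form a sum $\sum_j\varphi_j(z_j)$ of matrices, each of Frobenius norm at most $\sqrt W$. Apply Lemma A.1.

(c) Replace each $A_j(z)$ by $A_j(1)$ and keep the translations. By (2), this changes $P$ by at most $B^2\delta/2$. The new composition has a constant linear part. Its translation is a constant plus $\sum_j\varphi_j(z_j)$, with $\|\varphi_j\|\le B$. Apply Lemma A.1. $\square$

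### A.4. From One Layer to the Network

For a prefix $\mathbf a$ and a word $\mathbf w$, run the network on $\mathbf{aw}$. Let $T^i(\mathbf a;\mathbf w)$ be the composition of the steps of layer $i$ at the positions of $\mathbf w$.

**Definition A.3.** A *sampler* of length $M$ assigns a fair random map $w:N\to N^M$ to each prefix $\mathbf a$ with $|\mathbf a|\le k-M$. With probability at least $1-1/\Lambda$ the outcome is marked *good*, and good outcomes are codes. The *spread* of the sampler at layer $i$ is the largest diameter of $z\mapsto T^i(\mathbf a;w(z))$, over all prefixes and good outcomes. The *linear spread* is defined in the same way. We write $\Delta_i$ for the largest spread at layers $1,\dots,i$, with $\Delta_0=0$.

**Rounds.** A *round* at layer $i$, with parameter $m$, turns a sampler of length $M$ into one of length $M'=4mM$.

Given a prefix $\mathbf a_1=\mathbf a$, call the old sampler $4m$ times. Call $j$ uses the prefix $\mathbf a_j$ and returns a map $w_j$ for block $j$. The first $m$ good blocks are *live*, and for them we put $z_j^0=1$. Every other block is fixed at $w_j(z_j^0)$, for a fresh uniform $z^0_j$. In both cases $\mathbf a_{j+1}=\mathbf a_j\,w_j(z_j^0)$.

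An assignment $\mathbf z$ of letters to the live blocks gives a word $\mathbf w(\mathbf z)$ of length $M'$. No call depends on these letters. If they are uniform, then each block is uniform given the earlier ones, so $\mathbf w(\mathbf z)$ is uniform. If there are fewer than $m$ live blocks, we draw such a word and output it as a constant map.

Otherwise the product of $\mathbf w(\mathbf z)$ has the form $c_0z_1c_1\cdots z_mc_m$. After relabeling each letter by a bijection of $N$, it equals $z_1\cdots z_m$. Let $P^i(\mathbf z)$ be the composition, over all blocks $j$, of the maps $T^i(\mathbf a_j;\cdot)$ evaluated at block $j$ of $\mathbf w(\mathbf z)$. The prefixes $\mathbf a_j$ do not depend on $\mathbf z$, so $P^i$ is a program.

A round of type (a), (b) or (c) draws a map $v$ from the corresponding case of Lemma A.2 and outputs $z\mapsto\mathbf w(v(z))$. The output is good if $v$ is a code with the stated diameter.

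The output is fair. Each call is good with conditional probability at least $\frac12$, and $m\ge8p$ in all three cases. The round therefore fails with probability at most $e^{-m/4}+\varepsilon\le2\varepsilon\le1/\Lambda$. So it defines a sampler.

**Lemma A.4.** *Let $\Delta_i$ refer to the old sampler, and let $K\ge B^{5\ell}$. For every layer $i\le\ell$ and every $\mathbf z$,*

$$|T^i(\mathbf a;\mathbf w(\mathbf z))-P^i(\mathbf z)|\le K\Delta_{i-1}/2 .$$

*Moreover, $\mathbf z\mapsto T^i(\mathbf a;\mathbf w(\mathbf z))$ has diameter at most $K\Delta_i$.*

*Proof.* Inside block $j$, compare the run on $\mathbf a\,\mathbf w(\mathbf z)$ with the run in which the same block follows $\mathbf a_j$. Let $e_i$ be the largest distance between their layer-$i$ tokens, over all blocks, positions and $\mathbf z$. Then $e_0=0$.

Corresponding steps of layer $i$ differ by at most $2\Lambda e_{i-1}\le Be_{i-1}$. By (2), the true composition over any interval differs from its counterpart in $P^i$ by at most $B^3e_{i-1}/2$. Also by (2), the part of $P^i$ over any initial set of blocks has diameter at most $B^2\Delta_i/2$. So the true composition over an initial set of blocks has diameter at most

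$$B^3e_{i-1}+B^2\Delta_i/2.\tag{3}$$

The word $\mathbf a_j$ is a prefix of $\mathbf a\,\mathbf w(\mathbf z')$ for some $\mathbf z'$, and all states have norm at most $\Lambda$. The two runs thus enter block $j$ with layer-$i$ states that differ by at most $\Lambda$ times (3). Inside the block, this distance grows by at most $\Lambda B^3e_{i-1}/2$. Using $\Lambda\le B/2$ and the Lipschitz bound on $\psi^i_t$,

$$e_i\le\Lambda\Big(e_{i-1}+\tfrac32\Lambda B^3e_{i-1}+\tfrac12\Lambda B^2\Delta_i\Big)\le\tfrac12B^5(e_{i-1}+\Delta_i).$$

By induction, $e_i\le B^{5i}\Delta_i$. Substituting this into $B^3e_{i-1}/2$ and into (3) proves both claims. $\square$

The lemma has two consequences, which are all that we use below.

- **(R1)** Any round multiplies each $\Delta_i$ with $i\le\ell$ by at most $K$.
- **(R2)** After a round at layer $i\le\ell$, the spread or linear spread at that layer is at most the bound of Lemma A.2 plus $K\Delta_{i-1}$.

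### A.5. Scheduling the Rounds

Freezing the first layer to its final precision at once would be wasteful, because every later layer squares the length spent on it. We therefore raise the precision in stages.

Let $c$ be a large constant depending on $G$, and define

$$p_\ell=2^{c(\ell+\kappa)}\omega,\qquad m_\ell=\lceil16\cdot4^{\omega}p_\ell\rceil,\qquad J_\ell=\lceil c(\ell+\kappa)\rceil .$$

Start from the sampler $w(z)=z$, of length $M_0=1$. Stage $\ell=1,\dots,L$ uses $p=p_\ell$ and treats the layers $i=1,\dots,\ell$ in order. Treating layer $i$ means performing the following rounds at that layer:

1. only if $i=\ell$, one round of type (a), with $\delta=1/(8m_\ell^3)$ and the least admissible parameter;
2. $J_\ell$ rounds of type (b), with parameter $m_\ell$;
3. one round of type (c), with parameter $m_\ell$.

The stage has $\nu_\ell=\ell(J_\ell+1)+1$ rounds. Let $M_\ell$ be the length at its end, and put $K_\ell=(2M_\ell\Lambda)^{5\ell}$.

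**Lengths.** Implied constants here depend on $G$ but not on $c$. Since $1\le\kappa\le2\omega$, we have $\log m_\ell=O(c\ell\omega)$ and $\nu_\ell=O(c\ell^2\kappa)$. Rounds of types (b) and (c) multiply the length by $4m_\ell$. The round of type (a) takes length $M$ to at most $M^2m_\ell^{O(1)}$. Hence

$$\log M_\ell\le2\log M_{\ell-1}+O(c^2\ell^3\kappa\omega).$$

Since $\sum_\ell\ell^32^{-\ell}$ converges,

$$\log M_\ell=O(c^2\,2^\ell\kappa\omega).\tag{4}$$

As $\log\Lambda\le2^\kappa\omega$, it follows that $(2\nu_\ell+2)\log K_\ell=O(c^34^{\ell+\kappa}\omega)$. On the other hand, $p_{\ell-1}\ge2^{c(\ell+\kappa)/2}\omega$. We can therefore fix $c$ so that

$$K_\ell^{\,2\nu_\ell+2}\le2^{p_{\ell-1}/2}\quad\text{for all }\ell\ge1.\tag{5}$$

In stage $\ell$, the numbers $B$, $W$, $|N|$ and $16m_\ell^3$ are all at most $K_\ell$. So (5) supplies the size conditions of Lemma A.2. By (4), we can choose $C$ so that the hypothesis of Theorem 5.1 gives $M_L<k$.

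**Lemma A.5.** *After stage $\ell$, we have $\Delta_\ell\le2^{-p_\ell/2}$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Drop the subscript $\ell$ from $m,J,\nu,K$. Put $\varepsilon=2^{-p_\ell}$ and $\varepsilon_r=K^{2r}\varepsilon$. By (5),

$$K^2\varepsilon_\nu\le2^{-p_\ell/2}\le1.\tag{6}$$

It thus suffices to show that after round $r$ of the stage, every layer already treated in this stage has spread at most $\varepsilon_r$. By (R1), this bound persists once it holds. Consider the treatment of layer $i$, assuming the bound for the layers below it.

*Before the rounds of type (b), the linear spread $d$ at layer $i$ is at most $1/(4m^3)$.* If $i<\ell$, then the induction hypothesis, (R1) and (5) give

$$d\le K^\nu2^{-p_{\ell-1}/2}\le1/K .$$

If $i=\ell$, then (R2) and (6) give $d\le1/(8m^3)+K\varepsilon_\nu\le1/(8m^3)+1/K$. Both bounds suffice, since $K\ge16m^3$.

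*The rounds of type (b).* Let $r$ be the index of the last of them, and put $\sigma=16m^2K\varepsilon_{r-1}$. By (6), $\sigma\le1/m$. As long as $d\le 1/m$, (R2) shows that each of these rounds replaces $d$ by at most

$$2m^2d^2+2K\varepsilon_{r-1}.$$

So it replaces $u=4m^2d$ by at most $\max\{u^2,\sigma\}$. Starting from $u\le1/m$, after $j$ rounds we have $u\le\max\{m^{-2^j},\sigma\}$. In particular, the condition $d\le1/m$ continues to hold. Since $m\ge2^\omega$, we have $m^{-2^J}\le\varepsilon\le\sigma$. After round $r$, therefore, $d\le4K\varepsilon_{r-1}\le\varepsilon_r$.

*The round of type (c).* By (R2), the spread at layer $i$ becomes at most $B^2\varepsilon_r+\varepsilon+K\varepsilon_r\le\varepsilon_{r+1}$. $\square$

### A.6. Conclusion

Draw a uniform prefix of length $k-1-M_L$, then a map $w$ from the final sampler, and then a uniform last letter. Inserting $w(z)$ between the prefix and the last letter, for uniform $z$, gives a uniform word in $N^k$.

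Condition on everything except $z$, and suppose that $w$ is good. This happens with probability at least $1-1/\Lambda$. The product $g_1\cdots g_k$ is then uniform on a coset of $N$.

Put $\delta=2^{-p_L/2}$. By Lemma A.5, the state of each layer at position $k-1$ has diameter at most $\Lambda\delta$ as $z$ varies. Let $e_i$ be the diameter of $y^i_k$, so that $e_0=0$. The state $h^i_k$ has diameter at most $\Lambda\delta+(\Lambda^2+\Lambda)e_{i-1}$. This gives $e_i+\delta\le4\Lambda^3(e_{i-1}+\delta)$. By (5), the output has diameter

$$e_L\le(4\Lambda^3)^L\delta\le1/\Lambda .$$

By (1) and the triangle inequality in $L^2$, the conditional loss is at least

$$\tfrac12\big(\sqrt{2\mathcal L_*}-1/\Lambda\big)_+^2\ge\mathcal L_*-1/\Lambda,$$

where we used $2\mathcal L_*\le\|x\|^2\le1$. Averaging over all choices, including $\mathbf u$, gives $\mathcal L(f)\ge\mathcal L_*-2/\Lambda$.

Finally, two score vectors within $1/\Lambda$ of each other cannot have different winners with margins above $1/\Lambda$. So on a good outcome, at most one of the $|N|$ values of $z$ is classified correctly with that margin. This proves Theorem 5.1. $\square$

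## B. Proof of Proposition 4.4

**(a)** We give one construction that uses $W$ and one that uses $\gamma$.

First let $s=\lfloor W/(2n^2)\rfloor\ge2$. A first layer with $2ns$ storage heads summarizes at scale $ns$. By Lemma 4.2, depth $L$ then reaches length $n\,s^{2^{L-1}}$. Here $\log s=\Omega_G(\log W)$.

Next suppose that $s=\lfloor1/(8n\gamma)\rfloor\ge2$. Start from the summary at scale $2n$. Run the schedule of Lemma 4.2 with $n\times n$ heads, initialized to $I$, and with superblocks of $s$ blocks. Instead of using Lemma 4.1, factor $\lambda(\mathrm{prev}_t)^\top$ into fewer than $n$ transpositions. Each is a reflection, with a key of the form $(e_g-e_h)/\sqrt2$.

Taking $\beta=2/(1+\gamma)$ implements each reflection to within $2\gamma$ in operator norm. The total error is at most $2\gamma ns\le\frac14$. Query the head with the image of $e_1$ under the transpositions applied so far in the current block. The result is within $\frac14$ of the required one-hot vector, and rounding recovers it. Two layers thus reach scale $2ns$, and depth $L\ge2$ reaches $n(2s)^{2^{L-2}}$.

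Both constructions satisfy Definition 3.3 by the argument in Theorem 4.3. The better of the two gives the claim.

**(b)** By Krohn and Rhodes (1965), every finite semiautomaton is simulated by a finite cascade. Each component is either a finite group acting on itself or a two-state automaton that is reset or left unchanged. Its input is a function of the current symbol and the previous states of the earlier components.

A storage layer with two alternating heads supplies the previous states. A reset component is a single delta-rule head. A group component is the network of Theorem 4.3, which outputs every prefix product. The tokens carry the symbol and the earlier components' states through these layers.

**(c)** Let $G=G_0\supset G_1\supset\dots\supset G_d=N$ be the derived series, and write $\bar g_t=g_1\cdots g_t$. Suppose that token $t$ holds $g_t$ and the coset $G_i\bar g_t$. It then also determines $G_i\bar g_{t-1}$.

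Fix coset representatives, with $1$ representing $G_i$, and let $r_t$ represent $G_i\bar g_t$. Then $z_t=r_{t-1}g_tr_t^{-1}$ lies in $G_i$, and $\bar g_t=z_1\cdots z_t\,r_t$. A layer with $A=I$ and $b=e_{z_t}$ counts the occurrences of each value of $z_t$. Since $G_i/G_{i+1}$ is Abelian, these counts and $r_t$ determine $G_{i+1}\bar g_t$. The states are integer vectors of norm at most $k$, so $\Lambda\ge k$ suffices.

After $d$ layers the network knows $N\bar g_k$. It outputs the mean of $x_g$ over this coset, which has loss $\mathcal L_*$ by (1). $\square$
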